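\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ft}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Phase retrieval and a three-point inequality]{Phase retrieval in Fock space and \\ a three-point inequality for the Wronskian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs, Liehr and Rathmair proved that a function in Fock space is determined, up to a constant phase, by its modulus on three suitable perturbations of a Liouville set. We give a short proof of this theorem that uses only power series and Cauchy's estimates. It rests on one local inequality: if two holomorphic functions have equal moduli at the vertices of a small triangle that is not too flat, then their Wronskian is small nearby. The proof works under weaker hypotheses than the original one. It yields uniqueness sets for phase retrieval in $\ft_\alpha(\C)$ of every density above $6\alpha/\pi$, where the earlier bound was $12\alpha/\pi$.
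\end{abstract}

\maketitle

\section{Introduction}

This article deals with the recovery of an entire function from samples of its modulus. The functions belong to the Fock space
$$
\ft_\alpha(\C)=\Big\{F \text{ entire}:\ \|F\|_\alpha^2=\frac{\alpha}{\pi}\int_\C |F(z)|^2e^{-\alpha|z|^2}\,\mathrm{d}A(z)<\infty\Big\},\qquad \alpha>0.
$$
We write $F\sim H$ if $H=\tau F$ for a constant $\tau$ of modulus one. A set $\U\subseteq\C$ is a \emph{uniqueness set for phase retrieval in $\ft_\alpha(\C)$} if all $F,H\in\ft_\alpha(\C)$ with $|F|=|H|$ on $\U$ satisfy $F\sim H$. Through the Bargmann transform, the case $\alpha=\pi$ is the problem of recovering a signal in $L^2(\mathbb{R})$ from sampled magnitudes of its Gabor transform.

Lattices never have this property, however dense they are \cite{AW,GL}. The first examples of finite density were found by Grohs, Liehr and Rathmair \cite{GLR}, who start from the following notion.

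\begin{definition}
A set $\Lambda\subseteq\C$ is a Liouville set for $\ft_\sigma(\C)$ if no nonconstant function in $\ft_\sigma(\C)$ is bounded on $\Lambda$.
\end{definition}

Their main theorem says that one obtains a uniqueness set by replacing each point of a Liouville set with the vertices of a tiny triangle that is not too flat. The proof passes through Fock spaces in two variables, a metric induced by the reproducing kernel, polyanalytic functions, and a stability property of Liouville sets.

\begin{question}
Is there a direct proof within elementary function theory?
\end{question}

We give such a proof. Its content can be put as follows.

\begin{quote}
\emph{At a point where $|F|=|H|$, the gradient of $|H|^2-|F|^2$ has length $2|W|$, where $W=FH'-F'H$. Two more such points nearby, in different directions, force this gradient to be small. So $W$ tends to zero along the Liouville set, and therefore vanishes.}
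\end{quote}

The complete proof consists of Lemma \ref{lem:three} and Section \ref{sec:mainproof}. The other proofs in the article serve only to make the applications to lattices and random sets self-contained.

\section{Results}

\subsection{Closeness and angles}

We adopt the geometric terminology of \cite{GLR}.

\begin{definition}
Let $\Lambda\subseteq\C$ and $f:\C\to[0,\infty)$. A family $(a_\lambda)_{\lambda\in\Lambda}$ is $f$-close to $\Lambda$ if $|a_\lambda-\lambda|\le\kappa f(\lambda)$ for some $\kappa>0$ and all $\lambda\in\Lambda$.

For $a,b,c\in\C$, let $\varphi(a,b,c)\in[0,\frac\pi2]$ be the median of the three interior angles of the triangle $abc$, with value $0$ for collinear points. Three families $(a_\lambda),(b_\lambda),(c_\lambda)$ are uniformly noncollinear if $\inf_\lambda\varphi(a_\lambda,b_\lambda,c_\lambda)>0$.
\end{definition}

\subsection{Deterministic perturbations}

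The result we prove is the following.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $\sigma>2\alpha$, $\gamma>\alpha$, and $f(z)=e^{-\gamma|z|^2}$. Let $\Lambda$ be a Liouville set for $\ft_\sigma(\C)$, and let $A=(a_\lambda)$, $B=(b_\lambda)$, $C=(c_\lambda)$ be $f$-close to $\Lambda$. Assume that for some $\beta\in(0,\gamma-\alpha)$ and $L>0$,
\begin{equation}\label{eq:angle}
|\lambda|e^{-\beta|\lambda|^2}\le L\,\varphi(a_\lambda,b_\lambda,c_\lambda),\qquad\lambda\in\Lambda.
\end{equation}
Then $A\cup B\cup C$ is a uniqueness set for phase retrieval in $\ft_\alpha(\C)$. Uniformly noncollinear families always satisfy \eqref{eq:angle}.
\end{theorem}

The main theorem of Grohs, Liehr and Rathmair \cite[Theorem 2.4]{GLR} is the special case
$$
\sigma=4\alpha,\qquad \gamma>2\alpha,\qquad \beta<\gamma-2\alpha .
$$
As in their theorem, $\Lambda$ is an arbitrary Liouville set. It need not be separated, or even countable.

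\subsection{Lattices and density}

Concrete examples come from a density criterion, stated in the notation of Section \ref{sec:notation}. The criterion is known: it follows from \cite[Theorem 2.5]{GLR} and the sampling theorem of Seip and Wallst\'en \cite{SW}. We prove it without either result.

\begin{proposition}\label{prop:liouville}
Let $\sigma>0$. Every separated set $\Lambda\subseteq\C$ with $D^-(\Lambda)>\sigma/\pi$ is a Liouville set for $\ft_\sigma(\C)$.
\end{proposition}

\begin{corollary}\label{cor:lattice}
Let $\gamma>\alpha>0$ and $d>6\alpha/\pi$, and let $\Lambda$ be a lattice of density $d/3$. Then
$$
\U=\bigcup_{\lambda\in\Lambda}\big\{\lambda,\ \lambda+e^{-\gamma|\lambda|^2},\ \lambda+ie^{-\gamma|\lambda|^2}\big\}
$$
has uniform density $d$ and is a uniqueness set for phase retrieval in $\ft_\alpha(\C)$.
\end{corollary}

The range obtained in \cite{GLR} is $d>12\alpha/\pi$. We do not claim that $6\alpha/\pi$ is optimal.

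\subsection{Random perturbations}

The probabilistic statement \cite[Theorem 2.8]{GLR} extends in the same way.

\begin{corollary}\label{cor:random}
Let $\alpha,\sigma,\gamma,f,\Lambda$ be as in Theorem \ref{thm:main}, with $\Lambda$ of finite density. For each $\lambda\in\Lambda$, draw $a_\lambda,b_\lambda,c_\lambda$ independently and uniformly from the disk with center $\lambda$ and radius $f(\lambda)$. With probability one, these points form a uniqueness set for phase retrieval in $\ft_\alpha(\C)$.
\end{corollary}

\subsection{Previous work}

\subsubsection{The original proof}

The only earlier proof of \cite[Theorem 2.4]{GLR} known to us is the original one. We owe our plan to it: extract first order information from nearby samples, apply the Liouville property to an expression involving $W$, and conclude that $F$ and $H$ are proportional. Three changes remove its technical apparatus.

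\begin{enumerate}
\item The expression used in \cite{GLR} is $FHW$. Its growth is critical for $\ft_{4\alpha}(\C)$, and membership in that space is proved there with polyanalytic functions (Lemma 5.7). We use $W$ alone, for which the crudest Cauchy estimate is enough.
\item The first order information is obtained there from Rolle's theorem, an extension of $F'\overline F$ to $\C^2$, and Lipschitz bounds in the kernel metric (Proposition 5.2 and Lemmas 5.3--5.5). We read it off the linear term of a power series. The link between $|W|$ and the gradient of $|H|^2-|F|^2$ is implicit in \cite[Section 6.1]{GLR}, where it appears multiplied by $|F|^2$.
\item The estimates in \cite{GLR} hold at the perturbed points, which must then be shown to form a Liouville set (Lemma 5.6). Ours hold on $\Lambda$ itself.
\end{enumerate}

\subsubsection{Several windows}

Sun and Zhou \cite{SZ} work with $W$ alone in the multi-window problem of \cite{GLRmulti}, and lower the required lattice density from $4$ to $2$. Our gain of a factor two has the same source. In their setting the measurements determine the pair $(F,F')$ up to phase at each sampling point, so $W$ vanishes there exactly. Samples of $|F|$ alone do not give this, and Lemma \ref{lem:three} is the substitute.

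\subsubsection{Separated sets}

De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} construct separated uniqueness sets in every dimension, using a Remez inequality and bounds on VC-dimension. Their sets are chosen in the course of the proof, and their theorem does not cover the prescribed sets of Theorem \ref{thm:main}.

\subsubsection{Discrete Liouville theorems}

For square lattices, Proposition \ref{prop:liouville} goes back to Ganapathy Iyer \cite{Iyer} and Pfluger \cite{Pfluger}. Our proof adapts Beurling's method of weak limits \cite{Beurling}. Combining that method with Jensen's formula is standard in sampling theory; see \cite[Section 5]{MMO}.

\section{Notation}\label{sec:notation}

We write $B_r(z)$ for the closed disk with center $z$ and radius $r$. A set $\Lambda$ is \emph{separated} if the distances between its distinct points have a positive lower bound. It has \emph{finite density} if $\sup_z\#(\Lambda\cap B_1(z))<\infty$. Its lower Beurling density is
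$$
D^-(\Lambda)=\liminf_{t\to\infty}\ \inf_{z\in\C}\frac{\#(\Lambda\cap B_t(z))}{\pi t^2},
$$
and it has \emph{uniform density} $d$ if this quotient tends to $d$ uniformly in $z$.

The spaces $\ft_\alpha(\C)$ increase with $\alpha$. The only other fact we need about them is the bound
\begin{equation}\label{eq:growth}
|F(z)|\le\|F\|_\alpha\,e^{\frac\alpha2|z|^2}.
\end{equation}
It follows from the Cauchy--Schwarz inequality, since $F=\sum p_nz^n$ has $\|F\|_\alpha^2=\sum|p_n|^2n!/\alpha^n$. By \emph{Cauchy's estimates} we mean that $|F^{(n)}(z)|\le n!\,M$ whenever $F$ is entire and $|F|\le M$ on $B_1(z)$.

\section{Liouville sets}

This section is used only for Corollary \ref{cor:lattice}.

\begin{proof}[Proof of Proposition \ref{prop:liouville}]
Fix $\sigma<s<s'<\pi D^-(\Lambda)$. Choose $R>0$ such that every disk of radius $t\ge R$ contains at least $s't^2$ points of $\Lambda$.

Suppose that $F\in\ft_\sigma(\C)$ is nonconstant and $|F|\le1$ on $\Lambda$. Pick $w_n$ with $|F(w_n)|\ge n$. By \eqref{eq:growth}, the function $|F(z)|e^{-\frac s2|z-w_n|^2}$ tends to zero at infinity, so it attains a maximum $m_n\ge n$ at some point $z_n$. The entire function
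$$
G_n(z)=m_n^{-1}F(z+z_n)\exp\big(-s\,\overline{(z_n-w_n)}\,z-\tfrac s2|z_n-w_n|^2\big)
$$
satisfies
$$
|G_n(z)|e^{-\frac s2|z|^2}=m_n^{-1}|F(z+z_n)|e^{-\frac s2|z+z_n-w_n|^2}.
$$
This quantity equals $1$ at the origin, is at most $1$ everywhere, and is at most $1/n$ on $\Lambda-z_n$.

List $\Lambda-z_n$ as $\mu_{n,1},\mu_{n,2},\dots$ in order of nondecreasing modulus. Then $|\mu_{n,k}|\le t$ whenever $t\ge R$ and $k\le s't^2$. By Montel's theorem and a diagonal argument, we may assume that $G_n\to G$ locally uniformly and that $\mu_{n,k}\to\mu_k$ for every $k$. We get
$$
|G(0)|=1,\qquad |G(z)|\le e^{\frac s2|z|^2},\qquad G(\mu_k)=0 .
$$
The points $\mu_k$ are distinct because $\Lambda$ is separated. So $G$ has at least $s't^2-1$ zeros in $B_t(0)$ for $t\ge R$, and Jensen's formula gives
$$
\int_R^T\frac{s't^2-1}{t}\,\mathrm{d}t\le\frac1{2\pi}\int_0^{2\pi}\log|G(Te^{i\theta})|\,\mathrm{d}\theta\le\frac s2T^2 .
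$$
Since $s'>s$, this is false for large $T$.
\end{proof}

\section{An auxiliary result}

The following inequality is local and does not involve Fock spaces.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $\lambda\in\C$, let $F,H$ be entire with $|F|,|H|\le M$ on $B_2(\lambda)$, and put $W=FH'-F'H$. If $|F|=|H|$ at points $a,b,c\in B_r(\lambda)$, where $r\le\frac14$, then
$$
|W(\lambda)|\,\sin\varphi(a,b,c)\le36M^2r .
$$
\end{lemma}

\begin{proof}
We may assume that the points are not collinear, and that they are labeled so that $\varphi=\varphi(a,b,c)$ is the angle at $c$. Multiplying $F$ and $H$ by unimodular constants does not change $|W|$, so we may also assume that $F(c)=H(c)=t\ge0$. Then
$$
W(c)=t\big(H'(c)-F'(c)\big).
$$

Write $F(c+h)=\sum p_jh^j$, where $|p_j|\le M$ by Cauchy's estimates. The series $|F(c+h)|^2=\sum_{j,k} p_j\overline{p_k}\,h^j\bar h^k$ has $n+1$ terms of degree $n$. Hence, for $|h|\le\frac12$,
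$$
\Big||F(c+h)|^2-t^2-2t\re\big(F'(c)h\big)\Big|\le M^2\sum_{n\ge2}(n+1)|h|^n\le8M^2|h|^2 .
$$
The same holds for $H$. Subtracting, we get
\begin{equation}\label{eq:taylor}
\Big||H(c+h)|^2-|F(c+h)|^2-2\re\big(W(c)h\big)\Big|\le16M^2|h|^2 .
\end{equation}

Take $h=a-c$ and $h=b-c$, and let $u$ and $v$ be the unit vectors in these directions. In both cases $0<|h|\le2r$, and the first two terms of \eqref{eq:taylor} cancel. Therefore
$$
|\re(W(c)u)|\le16M^2r,\qquad|\re(W(c)v)|\le16M^2r .
$$
For every $w\in\C$ we have $v\re(wu)-u\re(wv)=i\bar w\im(\bar uv)$. Since $|\im(\bar uv)|=\sin\varphi$, it follows that
$$
|W(c)|\sin\varphi\le32M^2r .
$$
Finally, Cauchy's estimates give $|W'|=|FH''-F''H|\le4M^2$ on $B_1(\lambda)$, so $|W(\lambda)-W(c)|\le4M^2r$.
\end{proof}

\section{Proofs of the main results}

\subsection{Deterministic perturbations}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
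We use the Liouville property in this form:
\begin{equation}\label{eq:null}
\text{if $G\in\ft_\sigma(\C)$ and $G(\lambda)\to0$ as $|\lambda|\to\infty$ in $\Lambda$, then $G=0$.}
\end{equation}
Indeed, such a $G$ is bounded on $\Lambda$, hence constant. The set $\Lambda$ is unbounded, since the function $z$ is not bounded on it, so the constant is zero.

Let $F,H\in\ft_\alpha(\C)$ satisfy $|F|=|H|$ on $A\cup B\cup C$. If both are zero there is nothing to prove. By symmetry and a common rescaling, we may thus assume that $F\ne0$ and $\|F\|_\alpha,\|H\|_\alpha\le1$. By \eqref{eq:growth}, both functions are bounded on $B_2(z)$ by
$$
M(z)=e^{\frac\alpha2(|z|+2)^2}.
$$
By Cauchy's estimates, $W=FH'-F'H$ satisfies $|W(z)|\le2M(z)^2$. As $\sigma>2\alpha$, this shows that $W\in\ft_\sigma(\C)$.

For some $\kappa>0$, the points $a_\lambda,b_\lambda,c_\lambda$ lie within $r_\lambda=\kappa e^{-\gamma|\lambda|^2}$ of $\lambda$. Let $|\lambda|\ge1$ be so large that $r_\lambda\le\frac14$. From \eqref{eq:angle} and $\sin x\ge x/2$ on $[0,\frac\pi2]$ we get $\sin\varphi(a_\lambda,b_\lambda,c_\lambda)\ge e^{-\beta|\lambda|^2}/(2L)$. Lemma \ref{lem:three} now gives
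$$
|W(\lambda)|\le72\kappa L\,e^{\alpha(|\lambda|+2)^2-(\gamma-\beta)|\lambda|^2}.
$$
The right-hand side tends to zero because $\gamma-\beta>\alpha$. By \eqref{eq:null}, $W=0$.

On a disk where $F$ has no zeros we have $(H/F)'=W/F^2=0$. Hence $H=\tau F$ on $\C$ for some $\tau\in\C$. Suppose that $|\tau|\ne1$. Then $F(c_\lambda)=0$ for all $\lambda$. Since $|F'|\le M(\lambda)$ on $B_1(\lambda)$, for large $|\lambda|$ we obtain
$$
|F(\lambda)|\le M(\lambda)\,r_\lambda\to0 .
$$
By \eqref{eq:null}, $F=0$, a contradiction. So $|\tau|=1$, and $F\sim H$.

The last assertion of the theorem holds because $xe^{-\beta x^2}$ is bounded on $[0,\infty)$ for every $\beta>0$.
\end{proof}

\begin{remark}[The endpoint $\sigma=2\alpha$]
Theorem \ref{thm:main} remains true for $\sigma=2\alpha$. The strict inequality was used only to place $W$ in $\ft_\sigma(\C)$, and in fact $W\in\ft_{2\alpha}(\C)$. This is \cite[Lemma 5.7]{GLR}, and it too has a short proof. The value $W(z)$ is the derivative of $h\mapsto F(z-h)H(z+h)$ at $h=0$. Apply Cauchy's formula on $|h|=1$, the Cauchy--Schwarz inequality, the bound \eqref{eq:growth} with $\|F\|_\alpha\le1$, and the parallelogram law. This gives
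$$
|W(z)|^2e^{-2\alpha|z|^2}\le\frac{e^{2\alpha}}{2\pi}\int_0^{2\pi}|H(z+e^{i\theta})|^2e^{-\alpha|z+e^{i\theta}|^2}\,\mathrm{d}\theta,
$$
and the right-hand side is integrable over $\C$.
\end{remark}

\subsection{Lattices and density}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
Choose $\sigma$ with $2\alpha<\sigma<\pi d/3$. By Proposition \ref{prop:liouville}, $\Lambda$ is a Liouville set for $\ft_\sigma(\C)$. Each of the triangles has $\varphi=\pi/4$, so Theorem \ref{thm:main} applies. Each triple lies within distance $1$ of its lattice point, and apart from finitely many exceptions the triples are pairwise disjoint. Hence $\#(\U\cap B_t(z))=d\pi t^2+O(t)$ as $t\to\infty$, uniformly in $z$.
\end{proof}

\subsection{Random perturbations}

Here we follow the argument of \cite[Section 6.2]{GLR}.

\begin{proof}[Proof of Corollary \ref{cor:random}]
Let $a,b,c$ be independent and uniform in a disk of radius $r$. Almost surely they are not collinear. One of the angles at $a$ and $b$ is at most $\varphi=\varphi(a,b,c)$, so $c$ lies within $2r\varphi$ of the line through $a$ and $b$. Given $a$ and $b$, the event $\varphi<\varepsilon$ thus confines $c$ to a strip of width $4r\varepsilon$. This strip meets the disk in area at most $8r^2\varepsilon$, so $\mathbb P[\varphi<\varepsilon]\le8\varepsilon/\pi$.

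Fix $\beta\in(0,\gamma-\alpha)$. The probability that \eqref{eq:angle} fails for a given $L$ is at most
$$
\frac{8}{\pi L}\sum_{\lambda\in\Lambda}|\lambda|e^{-\beta|\lambda|^2}.
$$
The sum is finite because $\Lambda$ has finite density. Letting $L\to\infty$, we see that almost surely \eqref{eq:angle} holds for some $L$, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
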